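# Alternating Direction Method with Reversing Penalty Parameters for Monotone Variational Inequalities of Bounded Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the alternating direction method can gain from the choice of its scalar penalty parameter alone, with exact subproblems and unit multiplier step. We consider solvable monotone variational inequalities that satisfy a global Lipschitz-type sensitivity condition with a scale-free constant $\chi$. Strong monotonicity, smoothness, and error bounds are not assumed. We give a self-adaptive strategy that needs an upper bound on the initial error, but not $\chi$. For $\epsilon\le c/\chi$, with $c$ an absolute constant, it reaches relative accuracy $\epsilon$ in $O(\chi^3\log^9(1/\epsilon))$ iterations, and in $O(\chi^2\log^5(1/\epsilon))$ iterations for convex programs. No penalty sequence improves the factor $\chi^2$ in the worst case. The parameter must both increase and decrease: for fixed $\chi$ and $q$, the worst-case complexity with at most $q$ changes of direction is $\epsilon^{-\Theta(1/(q+1))}$.

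**Key Words.** Monotone variational inequalities, alternating direction method, self-adaptive penalty parameters, iteration complexity, lower bounds.

## 1. Introduction

Let $f$ and $g$ be monotone mappings on closed convex subsets $\mathcal X$ and $\mathcal Y$ of Euclidean spaces. Let $A$ and $B$ be matrices with $l$ rows, and let $b\in\mathbb R^l$. The separable variational inequality, in multiplier form, asks for $(x^*,y^*,\lambda^*)\in\mathcal X\times\mathcal Y\times\mathbb R^l$ with $Ax^*+By^*=b$ and

$$(x-x^*)^T[f(x^*)-A^T\lambda^*]\ge0,\qquad (y-y^*)^T[g(y^*)-B^T\lambda^*]\ge0, \tag{1}$$

for all $x\in\mathcal X$ and $y\in\mathcal Y$. We call (1) a *convex program* if $f$ and $g$ are gradients of convex functions.

Given a penalty $\beta=\beta_{k+1}>0$, the alternating direction method (Refs. 1–2) finds $x^{k+1}\in\mathcal X$, $y^{k+1}\in\mathcal Y$, and $\lambda^{k+1}$ from

$$(x-x^{k+1})^T\{f(x^{k+1})-A^T[\lambda^k-\beta(Ax^{k+1}+By^k-b)]\}\ge0,\quad\forall x\in\mathcal X, \tag{2}$$

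$$(y-y^{k+1})^T\{g(y^{k+1})-B^T[\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b)]\}\ge0,\quad\forall y\in\mathcal Y, \tag{3}$$

$$\lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b). \tag{4}$$

Its primal and dual residuals are

$$r^k=Ax^k+By^k-b,\qquad s^k=\beta_kB(y^{k-1}-y^k).$$

We say that the method has reached *accuracy* $\epsilon$ when

$$\max\{\|r^k\|,\|s^k\|\}\le\epsilon R, \tag{5}$$

where $R>0$ is a given bound on the initial error,

$$\max\{\|B(y^0-y^*)\|,\|\lambda^0-\lambda^*\|\}\le R. \tag{6}$$

Early convergence theorems for variable penalties required an essentially monotone sequence $\{\beta_k\}$ (Refs. 3–4). He, Yang, and Wang (Ref. 5) removed this restriction. They compared an increasing Strategy S1, a decreasing Strategy S2, and a two-sided Strategy S3, each with adjustment factors whose product is finite. In their tests, only S3 made the iteration count nearly independent of the scaling of the problem. This rule has become standard (Ref. 6), and later convergence proofs use similar safeguards (Ref. 7). These theorems show that adjusting the penalty is safe. They do not say how much it can gain, or whether moving in both directions is more powerful than moving in one.

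With a fixed penalty, $O(\epsilon^{-2})$ iterations suffice (Ref. 8), and this order is sharp in general (Ref. 9). If one block is $\mu$-strongly convex and $L$-smooth, with identity constraint matrix, a tuned penalty needs $O(\sqrt{L/\mu}\log(1/\epsilon))$ iterations (Ref. 10).

Two earlier lines of work obtain a logarithmic dependence on the scales of the data. For linear systems, geometric cycles of parameters achieve this in the commuting case (Ref. 11) and in certain noncommuting cases (Ref. 12). For linear programs, Cole, Hertrich, Tao, and Végh (Ref. 13) combine a fast gradient method with variable fixing. Their bound is polynomial in the dimension and a circuit imbalance measure, and polylogarithmic in $1/\epsilon$. We borrow the geometric sweep from the first line, and the use of a scale-free proximity constant from the second.

In this paper, we leave (2)–(4) unchanged and study the problems with sensitivity constant $\chi$, defined in Assumption A3. Roughly, $By$ must be $\chi$-Lipschitz in the right-hand side $b$, and $\lambda$ must be $\chi$-Lipschitz in a price difference between the two blocks. For solvable problems with exactly solved subproblems, we prove the following.

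(i) A self-adaptive strategy that uses only $\epsilon$, $R$, the iteration count, and the residual norms needs $O(\chi^3\log^9(1/\epsilon))$ iterations when $\epsilon\le c/\chi$. For convex programs, it needs $O(\chi^2\log^5(1/\epsilon))$.

(ii) On a certain convex program in $\mathbb R^4$, every penalty sequence needs at least $2(\chi^2-1)\ln(1/(\chi\epsilon))$ iterations. For convex programs, the strategy is therefore worst-case optimal among all penalty rules, up to logarithmic factors.

(iii) If $\{\beta_k\}$ may change direction at most $q$ times, the worst-case number of iterations lies between $\epsilon^{-1/(q+5)}/12$ and $C(\chi,q)\epsilon^{-4/(q+1)}$ for small $\epsilon$. The lower bound holds for linear programs with a single equation.

Both lower bounds apply even to sequences chosen with full knowledge of the problem. On this class, two-sided adjustment is thus exponentially more powerful than monotone adjustment.

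Section 2 contains the assumptions and the strategy. Section 3 proves the main estimate, which concerns one sweep of the penalty. Section 4 derives the upper bounds, and Section 5 proves the lower bounds.

All norms are Euclidean. The letter $C$ denotes absolute constants that may change from line to line.

## 2. Alternating Direction Method with Reversing Penalty Parameter

A *state* is a quadruple $z=(x,y,\lambda,s)\in\mathcal X\times\mathcal Y\times\mathbb R^l\times\mathbb R^l$ such that, for all $x'\in\mathcal X$ and $y'\in\mathcal Y$,

$$(x'-x)^T[f(x)-A^T(\lambda-s)]\ge0,\qquad (y'-y)^T[g(y)-B^T\lambda]\ge0.$$

With each state, we associate

$$u=By,\qquad r=Ax+By-b,\qquad v=u-r,\qquad a=s-\lambda.$$

A state solves the perturbed problem in which the right-hand side is $b+r$ and the prices seen by the two blocks differ by $s$. The solutions of (1) are the states with $r=s=0$. Every iterate of (2)–(4) is a state, and

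$$u^{k}=u^{k-1}-s^{k}/\beta_{k},\qquad \lambda^{k}=\lambda^{k-1}-\beta_{k}r^{k}. \tag{7}$$

We assume that the starting point is a state, which one preliminary iteration ensures.

Let $\Delta$ denote the difference between two states. The monotonicity of $g$ and $f$ gives

$$\Delta u^T\Delta\lambda\ge0,\qquad(\Delta r-\Delta u)^T(\Delta\lambda-\Delta s)\ge0. \tag{8}$$

The second inequality can be written as

$$\Delta s^T\Delta u+\Delta r^T\Delta\lambda\ge\Delta r^T\Delta s+\Delta u^T\Delta\lambda. \tag{9}$$

**Assumption A1.** Problem (1) has a solution $z^*$.

**Assumption A2.** Subproblems (2) and (3) are solvable for all $\beta>0$ and all values of the variables held fixed. They are solved exactly.

**Assumption A3.** There is a constant $\chi\ge1$ such that any two states satisfy

$$\min\{\Delta s^T\Delta u,\ \Delta r^T\Delta\lambda\}\ge-\chi\|\Delta r\|\,\|\Delta s\|. \tag{10}$$

Assumptions A1 and A2 correspond to those of Ref. 5 and are in force throughout. The constant $\chi$ is unchanged when $f$ and $g$ are multiplied by the same positive number.

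The pairs $(v,a)$ form a monotone relation $\mathcal A$, and the pairs $(u,\lambda)$ form a monotone relation $\mathcal B$. Any choice of one pair from each comes from a state. By Minty's theorem (Ref. 14), a monotone relation $\mathcal T$ is maximal if and only if $\mathcal T+\mu I$ is onto, where $\mu>0$ is arbitrary. Hence, by A2, both relations are maximal and have closed graphs. The next lemma explains the meaning of A3.

**Lemma 2.1.** Assumption A3 holds if and only if, for any two states $z$ and $z'$, there is a state $z''$ with

$$r''=r,\quad s''=s',\quad\|u''-u'\|\le\chi\|r-r'\|,\quad\|\lambda''-\lambda\|\le\chi\|s-s'\|. \tag{11}$$

**Proof.** Suppose that (11) holds. Applying (8) and (9) to the pairs $z'',z$ and $z'',z'$, we get

$$(s'-s)^T(u''-u)\ge0,\qquad(r-r')^T(\lambda''-\lambda')\ge0.$$

Together with (11), these inequalities give (10).

Conversely, assume A3. The relation

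$$(v,\lambda)\mapsto(\mathcal Av+\lambda)\times(\mathcal B^{-1}\lambda-v),$$

whose values are the pairs $(s,r)$, is a maximal monotone relation plus a skew linear map. It is therefore maximal monotone. By Minty's theorem, for every $\mu>0$ there is a state $z_\mu$ with

$$s_\mu=s'-\mu p_1,\quad r_\mu=r-\mu p_2,\qquad\text{where }p_1=v_\mu+r-u',\quad p_2=\lambda_\mu-\lambda.$$

Note that $u_\mu-u'=p_1-\mu p_2$. Apply the first part of (10) to $z_\mu,z'$ and the second part to $z_\mu,z$. This gives

$$\|p_1\|\le\chi\|r-r'\|+(1+\chi)\mu\|p_2\|,\qquad\|p_2\|\le\chi\|s-s'\|+\chi\mu\|p_1\|.$$

Thus $p_1$ and $p_2$ stay bounded as $\mu\to0$. Since the graphs are closed, a cluster point of $(v_\mu,a_\mu,u_\mu,\lambda_\mu)$ provides $z''$. □

We write $[z,z']$ for any state $z''$ that satisfies (11). Such states are used only in the proofs.

**Example 2.1.** A3 holds, whatever the first block is, if the second block satisfies

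$$\chi\,\Delta u^T\Delta\lambda\ge\|\Delta u\|\|\Delta\lambda\|.$$

Indeed, if $\Delta s^T\Delta u<-\|\Delta r\|\|\Delta s\|$, then (9) gives $\Delta r^T\Delta\lambda>\Delta u^T\Delta\lambda$, and hence $\|\Delta u\|\le\chi\|\Delta r\|$. The other part of (10) is symmetric.

In particular, $\chi=1$ for every problem with $l=1$. For $B=I$ and $\mathcal Y=\mathbb R^l$, we can take $\chi=\sqrt{L/\mu}$ if $g$ is the gradient of a $\mu$-strongly convex, $L$-smooth function. For the power law $g(y)=\|y\|^{p-2}y$, $p>1$, the standard inequalities give a constant that depends only on $p$.

**Example 2.2.** Let $A=-I$, $B=I$, $b=0$, and $f=0$. Let $\mathcal X$ be a translate of a subspace $V$, let $\mathcal Y$ be a box, and let $g$ act coordinatewise. This includes linear programs and separable network equilibria. Here,

$$\Delta u-\Delta r\in V,\qquad\Delta\lambda-\Delta s\in V^\perp,\qquad\Delta u_i\Delta\lambda_i\ge0.$$

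By continuity, it suffices to check (10) for vectors with these properties and with $\Delta\lambda=W\Delta u$, where $W$ is positive diagonal. If $\Pi$ is the $W$-orthogonal projector onto $V$, then

$$\Delta u=\Pi W^{-1}\Delta s+(I-\Pi)\Delta r,\qquad\Delta\lambda=W(I-\Pi)\Delta r+\Pi^T\Delta s.$$

The matrices $\Pi W^{-1}$ and $W(I-\Pi)$ are positive semidefinite. Hence A3 holds with $\chi=1+\sup_W\|\Pi\|$. This supremum is finite (Ref. 15), and it does not depend on $g$ or on the box.

We now describe the strategy. For states $z$ and $\bar z$, let

$$\rho_\beta(z)=\big(\|r\|^2+\|s\|^2/\beta^2\big)^{1/2},\qquad D_\beta(z,\bar z)=\big(\|u-\bar u\|^2+\|\lambda-\bar\lambda\|^2/\beta^2\big)^{1/2}.$$

From now on, we measure $u,\lambda,r,s$ in units of $R$, so that $R=1$. The instruction $\mathrm{Run}(\beta,\tau)$ means: continue (2)–(4) with penalty $\beta$, for at least one iteration, until $\rho_\beta(z^k)\le\tau$.

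**Strategy S4.** The method stops as soon as (5) holds. Until then, it proceeds as follows.

Step 0. Given $0<\epsilon\le1/2$, set $J=27\lceil\log_2(1/\epsilon)\rceil$ and $\delta=1$.

Step 1. Set $j=0$ and $H=\delta^{-9}$. Perform $\mathrm{Run}(H,2\delta)$.

Step 2. Set $j:=j+1$, $H:=H/2$, and $Q=8Jk^{1/6}$, where $k$ is the total number of iterations so far. If $H/Q<\epsilon^9/\delta^3$, go to Step 4.

Step 3. Perform $\mathrm{Run}(H/Q,\,Q\delta)$ and then $\mathrm{Run}(H,\,(3j+2)\delta)$. Go to Step 2.

Step 4. If $\delta>\epsilon^2$, set $\delta:=\delta/Q$ and go to Step 1. Otherwise, use $\beta=1$ from now on.

A *sweep* is the work done with one value of $\delta$. We call the two runs in Step 3 the *dip* and the *return*. The dip reduces the dual residual, but it may increase the primal one. The return removes almost all of this increase. During a sweep, the bound on the dual residual therefore falls geometrically, while the bound on the primal residual grows only arithmetically. The growth of $Q$ with $k$ makes knowledge of $\chi$ unnecessary.

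## 3. Main Theorem

We compare each run with an imaginary run that starts from a state with a smaller residual. An *orbit* is a sequence generated from a state by (2)–(4) with a fixed $\beta$. The first lemma collects consequences of the known contraction properties of the method (Refs. 8, 16). It does not use A3.

**Lemma 3.1.** Let $\{z^k\}$ and $\{\bar z^k\}$ be orbits with the same $\beta$, and let $D=D_\beta(z^0,\bar z^0)$. Then $\rho_\beta(z^k)$ and $D_\beta(z^k,\bar z^k)$ are nonincreasing for $k\ge0$. Moreover, for $m\ge1$,

$$\rho_\beta(z^m)\le\rho_\beta(\bar z^0)+D/\sqrt m, \tag{12}$$

$$D_\beta(z^m,z^0)\le2D+m\rho_\beta(\bar z^0). \tag{13}$$

**Proof.** Dividing $f,g,\lambda,s$ by $\beta$, we may assume that $\beta=1$. Put

$$\xi=(u,\lambda),\qquad d=(s,r),\qquad h=r+s.$$

By (7), $\xi^{k-1}=\xi^k+d^k$. Expanding the square and using (9), we find that the differences between the two orbits satisfy

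$$\|\Delta\xi^{k-1}\|^2\ge\|\Delta\xi^k\|^2+2(\Delta u^k)^T\Delta\lambda^k+\|\Delta h^k\|^2. \tag{14}$$

By (8), the distance is nonincreasing and $\sum_{k\ge1}\|\Delta h^k\|^2\le D^2$.

Next, (8) applied to $z^k$ and $z^{k-1}$ gives

$$(r^k)^Ts^k\ge0,\qquad(h^k-r^{k-1})^T(h^k-s^{k-1})\le0. \tag{15}$$

The second inequality implies

$$\|h^k\|^2+(r^{k-1})^Ts^{k-1}\le\tfrac12\|h^k\|^2+\tfrac12\|h^{k-1}\|^2.$$

Hence $\|d^k\|\le\|h^k\|\le\|d^{k-1}\|$ for $k\ge1$.

Some $k\le m$ has $\|\Delta h^k\|\le D/\sqrt m$. For this $k$,

$$\|d^m\|\le\|h^k\|\le\|\bar h^k\|+D/\sqrt m\le\|\bar d^0\|+D/\sqrt m,$$

which is (12). Finally, (13) follows from $\|\bar\xi^m-\bar\xi^0\|\le m\|\bar d^0\|$ and the triangle inequality. □

Suppose that $\mathrm{Run}(\beta,\tau)$ starts from $z$. A *reference with margin* $\alpha>0$ is a state $\bar z$ with $\rho_\beta(\bar z)\le\tau-\alpha$. Its *distance* is $D=D_\beta(z,\bar z)$. The second part of the next lemma is an analogue of the classical $1/t$ estimate for gradient flows (Ref. 17).

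**Lemma 3.2.** Let a run have such a reference, and put $E=1+D/\alpha$. Then the run has at most $E^2$ iterations. For a convex program satisfying A3, it has at most

$$C(E+\chi^2\tau^2/\alpha^2)\log(2E) \tag{16}$$

iterations.

**Proof.** The first assertion follows from (12). For the second, take $\beta=1$, keep the notation above, and write $\rho_k=\|d^k\|$.

We first bound the variation of $d^k$. For $k\ge1$, the first inequality in (15) gives

$$\|d^k-d^{k+1}\|^2\le\|h^k-h^{k+1}\|^2+2(r^k+r^{k+1})^T(s^k+s^{k+1}).$$

Apply (14) to the orbit and its shift by one step. This shows that the first terms on the right sum to at most $\rho_0^2$. Apply (14) to the orbit and its shift by two steps. This shows that the second terms, for $k\ge2$, sum to at most $4\rho_0^2$. Since $\|d^1-d^2\|^2\le4\rho_0^2$, we obtain

$$\sum_{k\ge1}\|d^k-d^{k+1}\|^2\le9\rho_0^2. \tag{17}$$

For a convex program, $\mathcal A$ and $\mathcal B$ are cyclically monotone. Hence so are the pairs $(s,u)$ taken from states with a common $r$, and the pairs $(r,\lambda)$ taken from states with a common $s$.

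Fix $m$. For $1\le i<m$, let $\tilde u^i$ be the $u$-component of $[z^m,z^i]$. These states have the same $r$ as $z^m$, so that

$$\sum_{i=1}^{m-1}(\tilde u^i-u^m)^T(s^i-s^{i+1})\ge0.$$

We have $\|\tilde u^i-u^i\|\le\chi\|r^i-r^m\|$ and $u^i-u^m=\sum_{k=i+1}^ms^k$. Therefore,

$$\sum_{k=1}^m(s^k)^T(s^1-s^k)\ge-\chi\sum_{i=1}^{m-1}\|r^i-r^m\|\,\|s^i-s^{i+1}\|.$$

The states $[z^i,z^m]$ give the same inequality with $r$ and $s$ interchanged. We add the two and use the Cauchy–Schwarz inequality, $\|d^i-d^m\|\le2\rho_0$, and (17). The result is

$$m\rho_m^2\le\sum_{k=1}^m\|d^k\|^2\le(d^1)^T(\xi^0-\xi^m)+6\chi\sqrt m\,\rho_0^2.$$

Put $\vartheta=6\chi/\sqrt m$. By (13) and the arithmetic-geometric mean inequality,

$$\rho_m\le\tfrac12(1+\vartheta)\rho_0+\tfrac12(\tau-\alpha+2D/m).$$

Choose $m=\lceil\max\{8D/\alpha,(24\chi\tau/\alpha)^2\}\rceil$ and put $\tau'=\tau-\alpha/2$. Then $\vartheta\le\alpha/(4\tau)\le1/4$, and

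$$\rho_m-\tau'\le\tfrac12(1+\vartheta)(\rho_0-\tau').$$

By Lemma 3.1, this estimate applies to every block of $m$ consecutive iterations. Each block thus multiplies a positive excess $\rho_k-\tau'$ by at most $5/8$. After the first iteration, the excess is at most $D$, by (12). After $C\log(2E)$ further blocks, it is at most $\alpha/2$. □

For the rest of this section, we assume A3. Without an error bound, small residuals do not imply closeness to a solution. We therefore measure the distance to a set of approximate solutions. For $\sigma\ge0$, let

$$U_\sigma(z)=\min\{\|u-\hat u\|:\ \hat z\text{ is a state},\ \hat r=0,\ \|\hat s\|\le\sigma,\ \|\hat\lambda-\lambda^*\|\le\chi\sigma\}.$$

The minimum is attained, because $z^*$ is admissible and the graphs are closed. The function $U_\sigma$ is 1-Lipschitz in $u$. The state $[z^*,z]$ shows that

$$U_\sigma(z)\le\chi\|r\|,\qquad\text{if }\|s\|\le\sigma. \tag{18}$$

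**Lemma 3.3.** In the setting of Lemma 3.1, suppose that $\rho_\beta(\bar z^0)\le\eta$ and $\sigma/\beta\le\eta$. Then

$$U_\sigma(z^m)\le U_\sigma(\bar z^0)+D+(\chi+2\sqrt{\chi m})\eta. \tag{19}$$

**Proof.** Let $\hat z^0$ attain $U_\sigma(\bar z^0)$, and let $\{\hat z^k\}$ be its orbit. Then $\rho_\beta(\hat z^k)\le\sigma/\beta\le\eta$ for all $k$. By (7) and (10), the differences between $\bar z^k$ and $\hat z^k$ satisfy

$$\|\Delta u^{k-1}\|^2\ge\|\Delta u^k\|^2-2\chi\|\Delta r^k\|\|\Delta s^k\|/\beta\ge\|\Delta u^k\|^2-4\chi\eta^2.$$

Thus $\|\bar u^m-\hat u^m\|\le U_\sigma(\bar z^0)+2\sqrt{\chi m}\,\eta$. Since $\|\hat s^m\|\le\sigma$, (18) gives $U_\sigma(\hat z^m)\le\chi\eta$. Finally, $\|u^m-\bar u^m\|\le D$. □

When the penalty is lowered, we need a reference whose distance does not involve $\|\lambda-\lambda^*\|/\beta$.

**Lemma 3.4.** Let $z$ be a state, and let $\eta\ge\|r\|+\sigma/\beta$. There is a state $\bar z$ with

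$$\rho_\beta(\bar z)\le\eta,\qquad U_\sigma(\bar z)\le\chi\eta,\qquad D_\beta(z,\bar z)\le U_\sigma(z)+\chi(\eta+\|s\|/\beta).$$

**Proof.** Let $\hat z$ attain $U_\sigma(z)$, and take $\bar z=[z,\hat z]$. Then $\bar r=r$ and $\|\bar s\|\le\sigma$. Also, $\|\bar u-\hat u\|\le\chi\|r\|$ and $\|\bar\lambda-\lambda\|\le\chi(\|s\|+\sigma)$. The three bounds follow. □

We can now analyze a sweep. We ignore the stopping test, since it can only shorten the computation. Let $Q_0$ be the last value of $Q$ in the preceding sweep, with $Q_0=8J$ for the first sweep. The values of $Q$ never decrease and are at least $8J$.

**Theorem 3.1.** Assume A3 and (6). Consider a sweep with $\delta\ge\epsilon^3$, and put $\sigma=\epsilon^9/\delta^2$. Suppose that it is the first sweep, or that its starting state satisfies

$$\|r\|\le4JQ_0\delta,\qquad\|s\|\le\sigma,\qquad\|\lambda-\lambda^*\|\le\delta^{-8}. \tag{20}$$

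Then the sweep has at most $2J+1$ runs. Each of them has a reference with

$$\tau/\alpha\le4J,\qquad1+D/\alpha\le C\big(\chi J^2K^{1/6}+\sqrt{\chi J}\,K^{1/3}\big), \tag{21}$$

where $K$ is the total number of iterations at the end of that run. With $Q$ denoting its last value in the sweep, the final state satisfies

$$\|r\|\le4J\delta,\qquad\|s\|\le Q^2\sigma,\qquad\|\lambda-\lambda^*\|\le(Q/\delta)^8. \tag{22}$$

**Proof.** Step 3 is executed only if $2^j\le\delta^{-6}\epsilon^{-9}\le\epsilon^{-27}$, and hence only for $j\le J$. This bounds the number of runs. Let $m_j$ be the number of iterations made with index $j$, and let $V_j$ be the value of $U_\sigma$ after them.

*The first run.* At its start, $U_\sigma(z)\le4\chi JQ_0\delta$ and $\|\lambda-\lambda^*\|\le\delta^{-8}$. This follows from (6) in the first sweep, and from (18) and (20) otherwise. Take as reference a state that attains $U_\sigma(z)$. Since $\sigma/H\le\delta$, it has margin $\delta$ and distance at most

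$$4\chi JQ_0\delta+(\delta^{-8}+\chi\sigma)/H\le5\chi JQ_0\delta.$$

This proves (21) for the first run. By (19),

$$V_0\le CJ\delta(\chi Q_0+\sqrt{\chi m_0}). \tag{23}$$

*The dip.* Let $j\ge1$ and $L=H/Q$. The test in Step 2 ensures that $\sigma/L\le\delta$. The dip starts from a state $z$ with $\rho_{2H}(z)\le(3j-1)\delta$, so that $\|s\|/L\le6jQ\delta$. Lemma 3.4 with $\eta=3j\delta$ gives a reference $\bar z$ with margin $Q\delta/2$ and distance

$$D\le V_{j-1}+7\chi JQ\delta. \tag{24}$$

Let $z'$ be the state at the end of the dip. Let $\bar z'$ be the state of the orbit of $\bar z$ after the same number of iterations. By (19),

$$U_\sigma(z')\le D+6J\delta(\chi+\sqrt{\chi m_j}). \tag{25}$$

*The return.* We take $\tilde z=[\bar z',z']$. This state has the primal residual of the imaginary run and the dual residual of the actual one. Since $\|\bar r'\|\le3j\delta$ and $\|s'\|\le LQ\delta=H\delta$, we have

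$$\rho_H(\tilde z)\le(3j+1)\delta.$$

Thus $\tilde z$ is a reference with margin $\delta$ for the return. Both $z'$ and $\bar z'$ satisfy $\rho_L\le Q\delta$, and Lemma 3.1 gives $\|\lambda'-\bar\lambda'\|\le LD$. Hence, by (11),

$$\|\tilde u-u'\|\le2\chi Q\delta,\qquad\|\tilde\lambda-\lambda'\|\le2\chi H\delta+LD.$$

The distance of this reference is therefore

$$D'\le3\chi Q\delta+D/Q. \tag{26}$$

Also, $U_\sigma(\tilde z)\le U_\sigma(z')+2\chi Q\delta$. We apply (19) with $\eta=4J\delta$ and use (24)–(26) to obtain

$$V_j\le(1+1/Q)V_{j-1}+CJ\delta(\chi Q+\sqrt{\chi m_j}). \tag{27}$$

*Summation.* The product of the factors $1+1/Q$ over the sweep is at most $e^{1/8}$. Let $k$ be the iteration count at the start of dip $j$, so that $Q=8Jk^{1/6}$. Since $\sum_{i<j}\sqrt{m_i}\le\sqrt{Jk}$, it follows from (23) and (27) that

$$V_{j-1}\le CJ\delta(\chi JQ+\sqrt{\chi Jk}).$$

By (24) and (26),

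$$\frac D{Q\delta}\le C\big(\chi J^2+\sqrt{\chi J}\,k^{1/3}\big),\qquad\frac{D'}\delta\le24\chi Jk^{1/6}+\frac D{Q\delta}.$$

This proves (21) for the dip and the return.

*The final state.* When the sweep ends, $\rho_{2H}(z)\le(3J+2)\delta\le4J\delta$ and $H<Q\sigma/\delta$. Hence $\|r\|\le4J\delta$ and $\|s\|\le8JQ\sigma\le Q^2\sigma$.

It remains to bound the multiplier. In the very first run of the method, (12) with $\bar z^0=z^*$ gives $\|r^k\|\le\sqrt2$. At the start of any other run, $\rho_\beta$ is at most

- $(4JQ_0+1)\delta$ for the first run of a sweep,
- $6JQ\delta$ for a dip,
- $Q\delta$ for a return.

Since $\rho_\beta$ does not increase within a run, $\|r^k\|\le Q^2\delta$ throughout the sweep. The sweep has at most $(Q/(8J))^6\le Q^6/2$ iterations, and its penalties are at most $\delta^{-9}$. By (7), the multiplier moves by at most $Q^8\delta^{-8}/2$. This gives the last inequality in (22). □

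## 4. Convergence

Since Step 4 replaces $\delta$ by $\delta/Q$, the conclusion (22) for one sweep is exactly the hypothesis (20) for the next. It remains to count the iterations.

**Theorem 4.1.** Let A1 and A2 hold, and let the penalty be chosen by Strategy S4. There are absolute constants $c,C>0$ with the following properties.

(a) The method reaches (5) after finitely many iterations, even if A3 or (6) fails.

(b) If A3 and (6) hold and $\epsilon\le c/\chi$, it does so within $C\chi^3\log^9(1/\epsilon)$ iterations.

(c) If, in addition, the problem is a convex program, it does so within $C\chi^2\log^5(1/\epsilon)$ iterations.

**Proof.** (a) By (12) with $\bar z^0=z^*$, the residual of every orbit tends to zero, so every run ends. There are finitely many sweeps, each with finitely many runs. The final orbit with $\beta=1$ reaches (5).

(b) The value of $\delta$ is divided by at least 4 between sweeps, so there are at most $J$ sweeps. We show by induction that every value of $Q$ computed in Step 2 is at most $1/\epsilon$.

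Consider a visit to Step 2 after $K$ iterations, and suppose that the claim holds for all earlier visits. Then all sweeps so far have $\delta\ge\epsilon^3$, and Theorem 3.1 applies to each in turn. There have been at most $3J^2$ runs. By Lemma 3.2 and (21),

$$K\le CJ^2\big(\chi^2J^4K^{1/3}+\chi JK^{2/3}\big).$$

It follows that

$$K\le C\chi^3J^9. \tag{28}$$

The new value of $Q$ is therefore at most $CJ^{5/2}\chi^{1/2}\le CJ^{5/2}\epsilon^{-1/2}$. Since $\epsilon\le c$, this is at most $1/\epsilon$ if $c$ is small enough. The induction is complete, and (28) holds at the end of the last sweep.

The last sweep has $\epsilon^3\le\delta\le\epsilon^2$. By (22), its final state satisfies

$$\|r\|\le Q\delta\le\epsilon,\qquad\|s\|\le Q^2\epsilon^9/\delta^2\le\epsilon.$$

(c) Let $K$ be the iteration count at the end of the last sweep, and put $\Lambda=\log(\chi J)$. By (21) and (28), the logarithm in (16) is at most $C\Lambda$. Using (16) for every run, we get

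$$K\le CJ^2\Lambda\big(\chi J^2K^{1/6}+\sqrt{\chi J}\,K^{1/3}+\chi^2J^2\big).$$

Hence

$$K\le C\max\big\{(\chi J^4\Lambda)^{6/5},\ (\chi^{1/2}J^{5/2}\Lambda)^{3/2},\ \chi^2J^4\Lambda\big\}.$$

In the first two terms, use $\Lambda\le C(\chi J)^{1/6}$. In the third, use $\Lambda\le CJ$, which holds because $\chi\le1/\epsilon$. This gives $K\le C\chi^2J^5$. □

The number of *reversals* of a penalty sequence is the number of sign changes among its nonzero differences $\beta_{k+1}-\beta_k$. Strategy S4 uses more reversals as $\epsilon$ decreases. The next theorem shows what a fixed number can achieve.

**Theorem 4.2.** For every $\chi\ge1$, every integer $q\ge0$, and every $\epsilon\in(0,1)$, there is a penalty sequence with at most $q$ reversals that reaches (5), on every problem satisfying A1–A3 and (6), within $C(\chi,q)\epsilon^{-4/(q+1)}$ iterations.

**Proof.** Let $T=\lfloor q/2\rfloor+1$, and let $n\ge2$ be an integer. In stage $t=0,\dots,T-1$, perform a block of $n^2$ iterations with each of the penalties

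$$n^{2t},\ n^{2t-1},\ \dots,\ n^{t+1-T}.$$

This sequence has at most $2(T-1)\le q$ reversals. The number of blocks depends only on $q$. Below, the constants in $O(\cdot)$ depend only on $\chi$ and $q$.

We claim that, at the start of stage $t$, there is a $\sigma=O(n^{-T})$ such that

$$U_\sigma(z)=O(n^{-t}),\qquad\|\lambda-\lambda^*\|=O(n^t).$$

For $t=0$, take $\sigma=0$. Suppose that the claim holds for $t$. Then $\sigma/\beta=O(n^{-t-1})$ throughout the stage. We show that, at the start of every block, there is a state $\bar z$ with

$$\rho_\beta(\bar z)=O(n^{-t-1}),\qquad U_\sigma(\bar z)+D_\beta(z,\bar z)=O(n^{-t}). \tag{29}$$

For the first block, take a state that attains $U_\sigma(z)$. If (29) holds for a block, then (12) and (19) show that the block ends with $\rho_\beta(z)=O(n^{-t-1})$ and $U_\sigma(z)=O(n^{-t})$. After $\beta$ is divided by $n$, we have $\|s\|/\beta=O(n^{-t})$. Lemma 3.4 then gives (29) for the next block.

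By (13) and (29), each block moves $\lambda$ by at most $\beta\,O(n^{1-t})=O(n^{t+1})$. The stage ends with $\|r\|=O(n^{-t-1})$ and $\|s\|=O(n^{-T})$. By (18), the claim holds for $t+1$ with $\sigma=\|s\|$.

After the last stage, both residuals are $O(n^{-T})$. Hence some $n=O(\epsilon^{-1/T})$ suffices. The number of iterations is $O(\epsilon^{-2/T})$, and $T\ge(q+1)/2$. □

**Remark 4.1.** For a prescribed absolute tolerance, overestimating $R$ by a factor $F$ only replaces $\log(1/\epsilon)$ by $\log(F/\epsilon)$ in Theorem 4.1. Multiplying $f$ and $g$ by a constant changes $R$ but not $\chi$. The bound thus depends only polylogarithmically on the scaling of the problem. This is a provable form of the robustness observed for S3 in Ref. 5.

**Remark 4.2.** For $\epsilon>c/\chi$, the fixed penalty $\beta=1$ already needs only $O(\epsilon^{-2})=O(\chi^2)$ iterations, by (12).

## 5. Lower Bounds

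We study two test problems on which the method can be followed for an arbitrary penalty sequence. Both are convex programs that satisfy A1–A3, and (6) holds with $R=1$. In both, the starting state is completed by $x^0=0$ and $s^0=\lambda^0$.

**5.1. First Test Problem.** Let $\chi>1$ and $\sin\theta=1/\chi$. In $\mathbb R^2\times\mathbb R^2$, take

$$\mathcal X=\{(p\cos\theta,\,p\sin\theta):p\in\mathbb R^2\},\qquad\mathcal Y=\{(p,0):p\in\mathbb R^2\},$$

with $f=g=0$, $A=-I$, $B=I$, and $b=0$. Every state has $u=(p,0)$ and $\lambda=(0,w)$ for some $p,w\in\mathbb R^2$. Since $u-r\in\mathcal X$ and $\lambda-s\in\mathcal X^\perp$, we have

$$\|u\|\le\chi\|r\|,\qquad\|\lambda\|\le\chi\|s\|. \tag{30}$$

Differences of states are states, so A3 holds. We start from $p^0=(1,0)$ and $w^0=(0,1)$.

For a fixed penalty, the rate $\cos\theta$ is known (Ref. 18). A determinant shows that varying the penalty cannot improve it.

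**Theorem 5.1.** On this problem, every penalty sequence needs at least $2(\chi^2-1)\ln(1/(\chi\epsilon))$ iterations to reach (5).

**Proof.** Steps (2) and (3) are the projections $x^+=P_{\mathcal X}(u-\lambda/\beta)$ and $u^+=P_{\mathcal Y}x^+$. With (4), they give

$$p^+=\cos\theta\,(p\cos\theta-\beta^{-1}w\sin\theta),\qquad w^+=\cos\theta\,(\beta p\sin\theta+w\cos\theta).$$

Thus $\det(p^+,w^+)=\cos^2\theta\,\det(p,w)$ for every $\beta$. By (30),

$$\chi^2\|r^k\|\|s^k\|\ge\|p^k\|\|w^k\|\ge(\cos\theta)^{2k}.$$

The assertion follows from $\ln(1/\cos^2\theta)\le1/(\chi^2-1)$. □

**5.2. Second Test Problem.** Let $M>12$, and let $N\ge1$ be an integer. Put

$$c_i=M^{-2i-1}\ \ (0\le i\le N),\qquad w_i=M^{-2i}-M^{-2i-2}\ \ (0\le i<N),\qquad w_N=M^{-2N}.$$

For each $i$, the vector $y$ has one component in $[0,w_i]$ with unit cost $c_i$, and one component in $[-w_i,0]$ with unit cost $-c_i$. The vector $x$ has the same bounds and costs. We minimize the total cost, subject to the single equation that all components of $x$ and $y$ sum to zero. By Example 2.1, $\chi=1$. The origin is a solution.

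Here $\mathcal A=\mathcal B$ is a staircase curve in the plane, symmetric about the origin. For $0\le i\le N$, its points $(u,\lambda)$ satisfy

$$u<M^{-2i}\ \Rightarrow\ \lambda\le M^{-2i-1},\qquad\lambda<M^{-2i-1}\ \Rightarrow\ u\le M^{-2i-2}. \tag{31}$$

We start from $u^0=1$ and $\lambda^0=1/M$.

**Theorem 5.2.** Let $\epsilon\le M^{-2N-2}$. If a penalty sequence reaches (5) on this problem in $K<M/12$ iterations, then it has a subsequence of $2N+1$ terms that are alternately at most $12K/M$ and at least $M/(12K)$. In particular, it has at least $2N-1$ reversals.

**Proof.** Consider an iteration from $(u,\lambda)\ge0$ to $(u^+,\lambda^+)$. Let $(v,a)$ be the new point of $\mathcal A$. By (7),

$$a+\beta v=\beta u-\lambda,\qquad\lambda^++\beta u^+=\lambda+\beta v=\beta u-a.$$

The points of the curve are ordered by the value of $\lambda+\beta u$. By symmetry, the first equation gives $|v|\le u$ and $|a|\le\lambda$.

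If $v\ge0$, then $\lambda^++\beta u^+\ge\max\{\lambda,\beta u-\lambda\}$. If $v<0$, then $a\le0$, and $\lambda^++\beta u^+\ge\max\{\beta u,\lambda-\beta u\}$. In both cases,

$$(\lambda+\beta u)/3\le\lambda^++\beta u^+\le\lambda+\beta u.$$

Hence $u^k$ and $\lambda^k$ are nonnegative and nonincreasing, and

$$u^+\ge u/3\quad\text{or}\quad\lambda^+\ge\lambda/3. \tag{32}$$

Moreover,

$$u-u^+=(a+\lambda^+)/\beta\le2\lambda/\beta,\qquad\lambda-\lambda^+=\beta(u^+-v)\le2\beta u. \tag{33}$$

When (5) holds, $\min\{u,\lambda\}\le\epsilon$. Otherwise, $v>0>a$, which is impossible on the curve. By (31), the final iterate therefore has $u\le M^{-2N-2}$ and $\lambda\le M^{-2N-1}$.

For $0\le i\le2N$, let $t_i$ denote the variable $u$ if $i$ is even, and the variable $\lambda$ if $i$ is odd. During the computation, $t_i$ falls from at least $M^{-i}$ to below $M^{-i}/6$. We say that an iteration has *type* $i$ if it starts with $t_i\ge M^{-i}/6$ and ends with $t_i<M^{-i}$.

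Let $i$ be even, put $p=M^{-i}$, and suppose that all iterations of type $i$ have $\beta>12K/M$. The first of them starts with $u\ge p$ and ends with $\lambda^+\le p/M$. By (32), either $u^+\ge p/3$ or $\lambda\le3p/M$. In the latter case, (33) gives $u^+\ge p/2$.

Each later iteration of type $i$ starts with $\lambda\le p/M$, so it reduces $u$ by less than $p/(6K)$. Then $u$ never falls below $p/6$, a contradiction. Thus some iteration of type $i$ has $\beta\le12K/M$. For odd $i$, the same argument with $u$ and $\lambda$ interchanged gives an iteration of type $i$ with $\beta\ge M/(12K)$.

By (31), an iteration of type $i+1$ ends with $t_i\le M^{-i-2}<M^{-i}/6$, so no iteration of type $i$ follows it. Since $12K<M$, the iterations selected for $i$ and $i+1$ are distinct. The selected iterations therefore occur in the order of their types. □

**Corollary 5.1.** Let $q\ge0$ be an integer, and let $\epsilon<12^{-q-5}$. There is a linear program with $\chi=R=1$ on which every penalty sequence with at most $q$ reversals needs at least $\epsilon^{-1/(q+5)}/12$ iterations. There is also one on which every sequence with $\sup\beta_k/\inf\beta_k\le\Gamma$ needs at least $\epsilon^{-1/4}/(12\sqrt\Gamma)$ iterations.

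**Proof.** Take $M=\epsilon^{-1/(2N+2)}$. For the first assertion, let $N=\lceil q/2\rceil+1$, so that $2N-1>q$ and $2N+2\le q+5$. For the second, let $N=1$. Theorem 5.2 gives either $K\ge M/12$ or $\Gamma\ge(M/(12K))^2$. □

The first assertion covers all monotone strategies, including S1 and S2 with any starting penalty. The second covers S3 with any fixed sequence of adjustment factors whose product is finite. The linear programs depend on $\epsilon$. On the same programs, Strategy S4 needs only $O(\log^5(1/\epsilon))$ iterations as $\epsilon\to0$.

## 6. Conclusions

On monotone variational inequalities of bounded sensitivity, the choice of the penalty alone reduces the worst-case complexity of the alternating direction method from a power of $1/\epsilon$ to a power of $\log(1/\epsilon)$. A self-adaptive strategy achieves this without knowing the sensitivity constant, and no strategy with a bounded number of reversals can do so. For convex programs, the best worst-case complexity attainable by penalty adjustment is $\chi^2$, up to logarithmic factors.

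For general monotone mappings, we have not closed the gap between $\chi^2$ and $\chi^3$. We have also not optimized the logarithmic factors or the range $[\epsilon^9,\epsilon^{-27}]$ of the penalties. The analysis assumes exact arithmetic, and we make no claim about the practical performance of Strategy S4.
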